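# Holding every angular formation with constant-airspeed UAVs in a uniform wind: the threshold is one eighth of the airspeed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when planar fixed-wing UAVs with a common constant airspeed and bounded turn rate can hold arbitrary inter-vehicle angles around a point, in a constant uniform wind slower than the airspeed. We prove that there is an annulus in which every pattern of every team size can be achieved if and only if the wind speed is at most one eighth of the airspeed. Up to this threshold there is an oval that is flown at constant angular velocity. For a known wind and a large enough oval, we give a distributed steering law that reaches any pattern exponentially fast on any connected undirected graph. The aircraft exchange unwrapped bearings and start close to the oval in position and heading, at arbitrary bearings. They remain confined if communications fail. Above the threshold, no controller keeps a sufficiently dense pattern in a given annulus. The angular error then has a positive, non-explicit lower bound that does not depend on the team size, even if each aircraft flies its own non-periodic path.

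## I. INTRODUCTION

Teams of fixed-wing Unmanned Aerial Vehicles (UAVs) often have to orbit a point while viewing it from prescribed relative directions. These aircraft cruise efficiently at one airspeed, so it is desirable to control the inter-vehicle angles by steering alone.

In still air this problem is well understood. Zhang and Leonard [2] controlled the spacing of unit speed particles by assigning them to neighboring level curves. Garcia de Marina, Sun, Bronz and Hattenberger [1] let a consensus law choose the radius of the circle tracked by each aircraft. They proved local exponential stability on trees under ideal tracking, observed that the team stays confined when communications fail, and flew the algorithm. Their analysis assumes that the wind is much slower than the aircraft and then neglects it. The recent development [3] gives non-local Lyapunov results and covers ellipses and unequal speeds. It still takes the ground speed to be constant, and regards the wind as an averaged speed mismatch.

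Wind changes the problem qualitatively. On a common circle, an arbitrarily weak wind makes every nonzero inter-vehicle angle oscillate. The literature on wind and moving targets has kept the angle approximately constant [4], used the airspeed as a second input [5], [6], or replaced separation in angle by separation in time [7]. Kingston and Beard [8] used radius commands to spread UAVs around a moving target in wind, and Oh *et al.* [9] shaped the paths of constant-speed UAVs for standoff tracking. To our knowledge, the range of winds in which steering alone can hold all angular patterns exactly has not been determined.

In this paper we show that this range ends at one eighth of the airspeed. The result has three parts. First, up to the threshold there is a closed orbit, unique up to scale and reflection, that is flown at constant angular velocity. Its dilations play the role of the circles of [1]. Second, choosing among these dilations gives a distributed algorithm for the full kinematic model. It converges from arbitrary bearings near the orbit, respects the turn limit on a large enough orbit, and uses a gain that is independent of the graph. Third, above the threshold, sufficiently dense patterns cannot be held in a given annulus by any flights with bounded turn rate. This is the main part of the work. It allows centralized planning, different paths for different aircraft, and a formation that speeds up, slows down or reverses.

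The number $1/8$ comes from the discriminant condition that also fixes the minimal speed of Kolmogorov–Petrovskii–Piskunov fronts [10]. The barrier in Lemma 3.2 and the quadratic inequality in Lemma 4.4 adapt that classical phase-plane argument.

Section II introduces the model. Section III states the problem and the main theorem, and presents the orbit and the controller. Section IV proves the impossibility result. Section V discusses consequences for flight.

## II. PRELIMINARIES

### A. Notation

We identify the plane with $\mathbb C$, write $\iota$ for the imaginary unit, and place the center of the formation at the origin. A position is $p=re^{\iota\theta}$, and $\theta$ is its *bearing*. The flying area is an annulus
$$\mathcal A=\{r_-\le |p|\le r_+\},\qquad 0<r_-<r_+<\infty .$$
The neighbors' relationships form a connected undirected graph on $\{1,\dots,n\}$, with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Along a trajectory with $\dot\theta>0$, a prime denotes the derivative with respect to $\theta$.

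### B. Fixed-wing aircraft's model

We normalize the airspeed to one and align the real axis with the wind, whose speed is $\varepsilon\in[0,1)$. Each aircraft obeys
$$\dot p=e^{\iota\psi}+\varepsilon,\qquad \dot\psi=u,\qquad |u|\le\bar u, \tag{1}$$
where $\psi$ is the heading and $\bar u>0$. A *flight* is a solution of (1) with measurable $u$. As in [1], collisions are left to altitude separation. The model also describes flight around a target with constant velocity, with $\varepsilon$ the speed of the air relative to the target.

Let $\alpha=\psi-\theta-\pi/2$. Then
$$\dot r=\varepsilon\cos\theta-\sin\alpha,\qquad r\dot\theta=\cos\alpha-\varepsilon\sin\theta, \tag{2}$$
and
$$(1-\varepsilon)^2\le \dot r^2+r^2\dot\theta^2\le(1+\varepsilon)^2. \tag{3}$$
We call an aircraft *inward*, *outward* or *tangent* if $\sin\alpha$ is positive, negative or zero, respectively. These words describe its nose, not its ground velocity.

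When $\dot\theta>0$ we take $\alpha\in(-\pi,\pi)$, and
$$(\ln r)'=S(\theta,\alpha):=\frac{\varepsilon\cos\theta-\sin\alpha}{\cos\alpha-\varepsilon\sin\theta}.$$
The partial derivative in $\alpha$ is
$$S_\alpha=-\frac{1-\varepsilon\sin(\theta+\alpha)}{(\cos\alpha-\varepsilon\sin\theta)^2}\le-\frac{1-\varepsilon}{(1+\varepsilon)^2}. \tag{4}$$
For each $\theta$, the function $S(\theta,\cdot)$ maps the interval $\{\cos\alpha>\varepsilon\sin\theta\}$ diffeomorphically onto $\mathbb R$. We also define
$$P(\theta)=1-\varepsilon\sin\theta,\qquad h(\theta)=S(\theta,0)=\frac{\varepsilon\cos\theta}{P(\theta)},$$
so that
$$(\ln P)'=-h,\qquad h'=\frac{\varepsilon(\varepsilon-\sin\theta)}{P^2}. \tag{5}$$
For $\varepsilon>0$, the function $h$ has exactly two critical points on the circle. They are its maximum at $\theta_+=\arcsin\varepsilon$ and its minimum at $\theta_-=\pi-\arcsin\varepsilon$, with
$$h(\theta_\pm)=\pm K,\qquad K=\frac{\varepsilon}{\sqrt{1-\varepsilon^2}} .$$

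### C. Ground speed and course

The course $\beta=\arg\dot p$ is an increasing function of $\psi$. The ground speed on course $\beta$ is
$$V(\beta)=\varepsilon\cos\beta+\sqrt{1-\varepsilon^2\sin^2\beta}.$$
For $L=\ln V$ we have
$$L'(\beta)=\frac{-\varepsilon\sin\beta}{\sqrt{1-\varepsilon^2\sin^2\beta}}=\frac{-\varepsilon\sin\psi}{1+\varepsilon\cos\psi}. \tag{6}$$
Hence $|L'|\le K$, and $L'$ is nondecreasing on $[\pi/2,3\pi/2]$. Let $\beta_0(\theta)$ be the course of an aircraft with bearing $\theta$ and $\alpha=0$. Then
$$L'(\beta_0(\theta))=-h(\theta),\qquad \beta_0(\theta_-)=3\pi/2. \tag{7}$$

Finally, let $F(z)=|z|/V(\arg z)$. This is the Minkowski functional of the disc $|z-\varepsilon|\le1$, so it is Lipschitz with constant $1/(1-\varepsilon)$. Every flight satisfies $F(\dot p)=1$.

## III. FORMATION CONTROL IN WIND

### A. Problem definition

A *pattern* is a list of angles $\theta_1^*,\dots,\theta_n^*$. Its formation errors are
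$$e_{ij}=(\theta_i-\theta_j)-(\theta_i^*-\theta_j^*),$$
taken modulo $2\pi$ in $(-\pi,\pi]$. The pattern is *achievable in $\mathcal A$* if there are $n$ flights that stay in $\mathcal A$ for $t\ge0$ and satisfy $e_{ij}(t)\to0$ for all $i,j$. This definition leaves the initial states, the paths and the information available to the aircraft completely free.

**Theorem 3.1.** *Let $0\le\varepsilon<1$ and $\bar u>0$. There is an annulus in which every pattern, with any number of aircraft, is achievable if and only if $\varepsilon\le1/8$.*

Sufficiency follows from Lemma 3.2, and Theorem 3.3 realizes it by distributed feedback. Necessity follows from Theorem 4.6.

### B. An orbit with constant angular velocity

**Lemma 3.2.** *Let $0\le\varepsilon\le1/8$. There is a $2\pi$-periodic Lipschitz function $\alpha_*$ with $|\alpha_*|\le\pi/4$ that is smooth away from $\theta=\pm\pi/2$ and satisfies there*
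$$(1-\alpha_*')\sin\alpha_*=2\varepsilon\cos\theta,\qquad -\tfrac12\le\alpha_*'\le1. \tag{8}$$
*The function $R=\cos\alpha_*-\varepsilon\sin\theta$ takes values in $[1-\varepsilon,1+\varepsilon]$. For every $r_0\ge2/\bar u$, the equations*
$$\dot\theta=1/r_0,\qquad r=r_0R(\theta),\qquad\alpha=\alpha_*(\theta) \tag{9}$$
*define a flight from any initial bearing.*

*Proof.* For $\varepsilon=0$ take $\alpha_*=0$. Otherwise put $s=\theta+\pi/2$ and consider, for $0<s<\pi$,
$$\frac{d\alpha}{ds}=f(s,\alpha):=1-\frac{2\varepsilon\sin s}{\sin\alpha}$$
in the region
$$\ell(s):=\arcsin\left(\tfrac43\varepsilon\sin s\right)\le\alpha\le s/2 .$$
We have $0<\ell(s)<s/2$, and $-1/2\le f<1$ in this region. On the lower boundary, $f=-1/2<-1/6\le d\ell/ds$. On the upper boundary,
$$f(s,s/2)=1-4\varepsilon\cos(s/2)>1/2,$$
because $\varepsilon\le1/8$. The region is therefore invariant as $s$ decreases.

Take $s_k\uparrow\pi$ and let $\alpha_k$ be the solution on $(0,s_k]$ with $\alpha_k(s_k)=\ell(s_k)$. These solutions are 1-Lipschitz and satisfy $\alpha_k(s)\le\ell(s_k)+(s_k-s)/2$. A subsequence converges locally uniformly to a solution on $(0,\pi)$ with
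$$\ell(s)\le\alpha(s)\le\tfrac12\min\{s,\pi-s\}.$$
This solution tends to zero at both ends. Its odd $2\pi$-periodic extension in $s$ gives $\alpha_*$ and (8).

We have $R\ge\cos(\pi/4)-1/8>0$. Equation (8) gives $R'=\varepsilon\cos\theta-\sin\alpha_*$, so $R$ is $C^1$ and (9) satisfies (2). The turn rate $(1+\alpha_*')/r_0$ lies in $[1/(2r_0),2/r_0]$. Applying (3) at the extrema of $R$ gives the bounds on $R$. ∎

We denote the closed curve $r=r_0R(\theta)$ by $\mathcal C_{r_0}$. It is a convex oval, since the course increases by $2\pi$ in one lap. Aircraft that fly (9) keep their inter-vehicle angles forever.

### C. Controller design and stability

Following [1], an aircraft that is ahead will be sent to a larger orbit. As in [3], we saturate the command and prescribe the dynamics of the tracking error directly.

Fix $r_0$. For an aircraft with $\dot\theta>0$ define
$$\mu=\ln\frac{r}{r_0R(\theta)},\qquad \nu=S(\theta,\alpha)-S_*(\theta),\qquad\chi=\mu+\nu,$$
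where $S_*(\theta)=S(\theta,\alpha_*(\theta))=R'/R$. Thus $\mu'=\nu$, and $(\theta,\mu,\chi)$ determine the state. Given a scalar command $m$, the aircraft applies
$$u=\dot\theta\left(1+\frac{S_*'(\theta)-S_\theta(\theta,\alpha)+m-\mu-2\nu}{S_\alpha(\theta,\alpha)}\right), \tag{10}$$
with $\dot\theta$ evaluated from (2). At the bearings $\pm\pi/2$, which are crossed at isolated times, we set $\alpha_*'=0$ when evaluating $S_*'$.

Each aircraft unwraps its bearing continuously, starting from any real representative, and sends $\vartheta_i=\theta_i-\theta_i^*\in\mathbb R$ to its neighbors. The commands are
$$m_i=\sigma\sum_{j\in\mathcal N_i}a_{ij}\tanh(\vartheta_i-\vartheta_j),\qquad a_{ij}=\frac1{\max\{|\mathcal N_i|,|\mathcal N_j|\}}, \tag{11}$$
where $\sigma>0$. Note that $|m_i|\le\sigma$.

**Theorem 3.3.** *There is an absolute constant $\sigma_0>0$ with the following property. Let $0\le\varepsilon\le1/8$, $0<\sigma\le\sigma_0$ and $r_0\ge3/\bar u$. Suppose that every aircraft uses (10) and starts, at an arbitrary bearing, with $\dot\theta_i>0$ and $|\mu_i|,|\chi_i|\le\sigma$.*

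1. *For arbitrary measurable commands with $|m_i|\le\sigma$, we have $|u_i|\le\bar u$ and*
$$(1-\varepsilon)e^{-\sigma}r_0\le r_i(t)\le(1+\varepsilon)e^{\sigma}r_0\qquad(t\ge0).$$
2. *With the commands (11), for every pattern and every connected graph, all $e_{ij}$, $\mu_i$ and $\nu_i$ tend to zero exponentially. In particular, the team converges to the pattern on $\mathcal C_{r_0}$.*

*Proof.* The constant $C$ and the constants in $O(\cdot)$ are absolute. Put $\tau=t/r_0$ and $\omega=r_0\dot\theta$. Since $\alpha'=u/\dot\theta-1$, the law (10) gives $\nu'=m-\mu-2\nu$. Hence
$$\frac{d\theta}{d\tau}=\omega,\qquad\frac{d\mu}{d\tau}=\omega(\chi-\mu),\qquad\frac{d\chi}{d\tau}=\omega(m-\chi), \tag{12}$$
where $\omega=e^{-\mu}(\cos\alpha-\varepsilon\sin\theta)/R(\theta)$ is a positive, locally Lipschitz function of $(\theta,\mu,\chi)$. The square $|\mu|,|\chi|\le\sigma$ is forward invariant whenever $|m|\le\sigma$. This gives existence for all $t\ge0$ and the bounds on $r_i$.

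By (4), $\alpha-\alpha_*=O(|\nu|)$. On the square we therefore have, for small $\sigma$,
$$\omega=e^{-\mu}\big(1+O(|\nu|)\big),\qquad r_0u=1+\alpha_*'+O(\sigma).$$
For small $\sigma_0$ this yields $\omega\ge1/2$ and $|u|\le3/r_0$, which proves part 1.

For part 2, let
$$U(\vartheta)=\sum_{\{i,j\}\in\mathcal E}a_{ij}\ln\cosh(\vartheta_i-\vartheta_j).$$
In stacked notation, $m=\sigma\nabla U$ and $m^T\mathbf 1=0$. The Hessian of $U$ is a weighted Laplacian with weighted degrees at most one. Thus it annihilates $\mathbf 1$ and has norm at most two.

Put $x=\chi-m$, $y=\mu-m$ and $\zeta=(x,y)$. Since $\nu=x-y$,
$$\omega_i-1=e^{-m_i}-1+O(|x_i|+|y_i|).$$
Using $m_i(e^{-m_i}-1)\le-m_i^2/2$ for $|m_i|\le1$, we obtain
$$\sigma\frac{dU}{d\tau}=m^T(\omega-\mathbf 1)\le-\tfrac12\|m\|^2+C\|m\|\|\zeta\|\le-\tfrac14\|m\|^2+C^2\|\zeta\|^2,$$
and
$$\Big\|\frac{dm}{d\tau}\Big\|\le2\sigma\|\omega-\mathbf 1\|=O\big(\sigma(\|m\|+\|\zeta\|)\big).$$
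By (12),
$$\begin{aligned}\frac12\frac{d\|\zeta\|^2}{d\tau}&=-\sum_i\omega_i(x_i^2-x_iy_i+y_i^2)-(x+y)^T\frac{dm}{d\tau}\\&\le-\tfrac14\|\zeta\|^2+C\sigma\|\zeta\|(\|m\|+\|\zeta\|).\end{aligned}$$
Therefore $W=\sigma U+2(C^2+1)\|\zeta\|^2$ satisfies
$$\frac{dW}{d\tau}\le-\tfrac18\big(\|m\|^2+\|\zeta\|^2\big)$$
once $\sigma_0$ is below an absolute constant.

In particular, $\vartheta$ stays in the convex set $\{U\le W(0)/\sigma\}$, where all edge differences are bounded. On this set the Hessian of $U$ dominates a positive multiple of the graph Laplacian. By connectivity, $U$ is strongly convex there on the orthogonal complement of $\mathbf 1$. Hence $U\le C_1\|\nabla U\|^2$ for some $C_1$ depending on the graph and the initial state. It follows that $W$ decays exponentially, and so do all the errors. ∎

**Remark 3.4.** Part 1 covers commands computed from delayed, frozen or corrupted data. The confinement property of [1] thus holds in wind, without assuming ideal tracking.

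**Remark 3.5.** The constants above are uniform in $\varepsilon\in[0,1/8]$. The same proof therefore applies to unequal airspeeds $v_i$, provided that each is at least eight times the wind speed. Aircraft $i$ uses the oval for its own wind ratio, with scale $v_i/\Omega_0$, where $0<\Omega_0\le\bar u/3$ is the common angular velocity.

## IV. IMPOSSIBILITY ABOVE THE THRESHOLD

It would not be enough to show that (8) has no periodic solution for $\varepsilon>1/8$. A formation only needs its aircraft to share an angular velocity, and that velocity may depend on time in any way. We study this general situation in the limit of a dense team. Throughout this section $0<\varepsilon<1$, and $\mathcal A$ and $\bar u$ are fixed.

### A. Two aircraft at a constant angle

**Lemma 4.1.** *Let two flights stay in $\mathcal A$ for all $t\in\mathbb R$, with $\theta_2-\theta_1\equiv\Delta\in[0,\pi]$. Put*
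$$N=\ln(r_2/r_1),\qquad M=L(\beta_2)-L(\beta_2-\Delta).$$

1. *We have $|N|\le K\Delta$. In particular, the flights coincide if $\Delta=0$.*
2. *There is $\lambda>0$, depending only on $\varepsilon$ and $r_+$, such that $\dot N\le-\lambda(N-M)$ whenever $N>M$ and aircraft 1 is not inward.*

*Proof.* Differentiating $p_2=e^{N+\iota\Delta}p_1$ gives $\dot p_1+\dot Np_1=e^{-N}e^{-\iota\Delta}\dot p_2$. Hence
$$F(\dot p_1+\dot Np_1)=e^{M-N}. \tag{13}$$
Since $F(\dot p_1)=1$,
$$|e^{M-N}-1|\le\frac{r_+}{1-\varepsilon}|\dot N|. \tag{14}$$
We also have $|M|\le K\Delta$. Suppose that $|N(t_0)|>K\Delta$. Then (14) bounds $|\dot N|$ away from zero wherever $|N|\ge|N(t_0)|$. The $C^1$ function $N$ is then unbounded in one direction of time, which is impossible in $\mathcal A$. This proves part 1.

If aircraft 1 is not inward, the vectors $e^{\iota\psi_1}$ and $p_1$ have a nonnegative inner product. Then $\dot N\ge0$ implies $|e^{\iota\psi_1}+\dot Np_1|\ge1$, and so $N\le M$ by (13). Thus $N>M$ forces $\dot N<0$. Part 2 now follows from (14), since $0<N-M\le2\pi K$. ∎

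### B. Rings of aircraft

A *ring* is a family of flights indexed by $\varphi\in\mathbb R/2\pi\mathbb Z$ that stay in $\mathcal A$ for all $t\in\mathbb R$ and have bearings $\Theta(t)+\varphi$ for a common function $\Theta$. Its angular velocity $\Omega=\dot\Theta$ is bounded and Lipschitz by (2).

By Lemma 4.1, the positions depend continuously on $\varphi$, uniformly in time. The velocities are uniformly Lipschitz in time, so they too depend continuously on $\varphi$. We write $r(t,\theta)$ and $\alpha(t,\theta)$ for the state of the aircraft whose bearing at time $t$ is $\theta$. Both functions are continuous, and $\ln r(t,\cdot)$ is Lipschitz.

Two symmetries map rings to rings:

- *Reflection*, $p(t)\mapsto\overline{p(t)}$, changes the signs of $\theta$ and $\Omega$ and preserves $\sin\alpha$.
- *Time reversal*, $p(t)\mapsto-\overline{p(-t)}$, replaces $\theta(t),\alpha(t),\Omega(t)$ by $\pi-\theta(-t),-\alpha(-t),\Omega(-t)$.

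Where $\Omega>0$, define
$$d=\ln\frac{P(\theta)}{r\Omega}=-\ln\Big(1-\frac{1-\cos\alpha}{P(\theta)}\Big)\ge0. \tag{15}$$
This quantity vanishes exactly for tangent aircraft. Along each flight, wherever $\Omega$ is differentiable,
$$d'=-(\ln\Omega)'-2h(\theta)+E,\qquad E:=S(\theta,0)-S(\theta,\alpha). \tag{16}$$
By (4), $E$ has the sign of $\alpha$, and $|E|$ is at least a fixed positive multiple of $|\alpha|$.

**Lemma 4.2.** *If $\Omega(t)=0$, no aircraft is tangent. If $\Omega(t)>0$ and the aircraft at bearing $\theta$ is tangent, then $\Omega(t)\ge(1-\varepsilon)/r_+$, the function $\Omega$ is differentiable at $t$, and*
$$(\ln\Omega)'=-2h(\theta).$$
*Consequently, at most two aircraft are tangent at any time.*

*Proof.* The first assertion and the lower bound follow from (2). Along the tangent aircraft, $\alpha$ is Lipschitz and vanishes at $t$. By (15), $d$ then has derivative zero at $t$. Since $\ln(P/r)$ is $C^1$ along the flight, $\ln\Omega$ is differentiable at $t$, and (16) gives its derivative. All tangent aircraft thus lie in one level set of $h$, which has at most two points. The case $\Omega<0$ follows by reflection. ∎

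Call a time *mixed* if both inward and outward aircraft are present. Mixed times form an open set, on which $\Omega\ne0$.

At a mixed time with $\Omega>0$ there are exactly two tangent aircraft. They occupy a level set $\{h=b\}$ with $|b|<K$, and $\alpha$ has constant, opposite signs on the arcs $\{h>b\}$ and $\{h<b\}$. Equation (16) becomes
$$d'=2\big(b-h(\theta)\big)+E. \tag{17}$$
The next lemma identifies the inward arc.

**Lemma 4.3.** *At a mixed time with $\Omega>0$, the inward arc is $\{h>b\}$.*

*Proof.* Let $I$ be a maximal interval of mixed times with $\Omega>0$. The aircraft at bearing $\theta_+$ is never tangent during $I$, so $\alpha(\cdot,\theta_+)$ has a constant sign on $I$. Call $I$ *anomalous* if this sign is negative. We must exclude anomalous intervals.

*Step 1: the endpoints of an anomalous interval.* On $I$ we have $\Omega\ge(1-\varepsilon)/r_+$, so $d$ is bounded. Both terms in (17) have the sign of $\alpha$.

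For an aircraft that is inward at some time in $I$, the quantity $d$ therefore increases from then on. By (15), the aircraft stays inward with $\alpha$ bounded away from zero, and so $d'$ is bounded away from zero. Thus $I$ has a finite right endpoint, at which this aircraft is still inward. The endpoint is not mixed, so no aircraft is outward there.

The same argument, applied backward to an outward aircraft, shows that $I$ has a finite left endpoint $t_0$. At $t_0$ we have $\Omega>0$ and no aircraft is inward. Since $\alpha(\cdot,\theta_-)>0$ on $I$, we get
$$\alpha(t_0,\theta_-)=0 .$$
By Lemma 4.2, no other aircraft is tangent at $t_0$, because $\theta_-$ is alone in its level set of $h$.

*Step 2: no aircraft is inward just before $t_0$.* Choose a small $\kappa>0$ such that $\Omega>0$ and $\alpha(\cdot,\theta_+)<0$ on $J=[t_0-2\kappa,t_0]$. A mixed time in $J$ would belong to an anomalous interval whose right endpoint lies in $J$. By Step 1, no aircraft would be outward at that endpoint, contradicting $\alpha(\cdot,\theta_+)<0$. Hence $\alpha\le0$ for all aircraft throughout $J$.

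*Step 3: comparison of neighboring aircraft.* Consider the two aircraft with bearings $\bar\theta-\Delta$ and $\bar\theta$ at time $t_0$, where $\Delta>0$ and $\bar\theta<\theta_-$. Number them 1 and 2 and use the notation of Lemma 4.1.

By continuity and (7), we can fix $\kappa$ so small that, for all sufficiently small $\Delta$ and $\theta_--\bar\theta$, the following holds on $J$:
$$\theta_+<\theta_2\le\bar\theta,\qquad \frac\pi2\le\beta_2-\Delta\le\beta_2\le\beta_0(\theta_2)\le\frac{3\pi}2 .$$
Here $\beta_2\le\beta_0(\theta_2)$ because $\alpha_2\le0$. The monotonicity of $L'$ and (7) give
$$M(t)\le-h(\theta_2(t))\,\Delta\qquad(t\in J). \tag{18}$$
The function $-h$ increases strictly to $K$ on $[\theta_+,\theta_-]$. On the first half of $J$,
$$\theta_2\le\theta_--\big(\Theta(t_0)-\Theta(t_0-\kappa)\big).$$
So $M\le k_1\Delta$ there, with $k_1<K$ independent of $\bar\theta$ and $\Delta$. The two parts of Lemma 4.1 yield
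$$N(t_0-\kappa)\le k_2\Delta,\qquad k_2=k_1+(K-k_1)e^{-\lambda\kappa}<K .$$

Now take $\bar\theta$ so close to $\theta_-$ that $-h(\bar\theta)\ge k_2$. On the second half of $J$, (18) gives $M\le-h(\bar\theta)\Delta$. By part 2 of Lemma 4.1, $N$ cannot rise above this constant. Hence
$$N(t_0)\le-h(\bar\theta)\Delta .$$
Letting $\Delta\downarrow0$, we obtain
$$\partial_\theta\ln r(t_0,\theta)\le-h(\theta)=(\ln P)'(\theta)$$
for almost every $\theta$ in a left neighborhood of $\theta_-$.

The Lipschitz function $d(t_0,\cdot)$ is therefore nondecreasing on that neighborhood. It is also nonnegative, and it vanishes at $\theta_-$. So it vanishes on an interval, contradicting Lemma 4.2. ∎

We can now describe the signs in the whole ring by one number. Put $\eta(t)=1$ if $\Omega(t)\ge0$ and $\eta(t)=-1$ otherwise. At each time there is a unique $b(t)\in[-K,K]$ such that
$$\big(h(\eta\theta)-b(t)\big)\sin\alpha(t,\theta)\ge0\qquad\text{for all }\theta. \tag{19}$$
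At mixed times, existence follows from Lemma 4.3 and reflection. At other times, $b=K$ if no aircraft is inward and $b=-K$ if none is outward. Two different values would force an arc of tangent aircraft, which gives uniqueness.

The function $b$ is continuous. Where $\Omega\ne0$, this follows from uniqueness, because (19) passes to limits. Near a zero of $\Omega$, the function $\sin\alpha$ has one strict sign on the whole ring, so $b$ is constant.

Reflection preserves $b$, and time reversal replaces $b(t)$ by $-b(-t)$.

### C. The threshold

The next lemma is the only step that uses the value $1/8$.

**Lemma 4.4.** *Let $\varepsilon>1/8$. There is $b_0\in(0,K)$ such that, whenever $|b(t_0)|<b_0$, the function $b$ takes values below $b(t_0)$ in every left neighborhood of $t_0$.*

*Proof.* At $\theta=-\pi/2$ we have $h=0$ and, by (5), $2Ph'=2\varepsilon>1/4$. Choose $b_0$ so that $h$ attains every value in $(-b_0,b_0)$ at a point where $2Ph'>1/4$.

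Suppose that $|b(t_0)|<b_0$ and that $b\ge b(t_0)$ on a left neighborhood of $t_0$. All times near $t_0$ are mixed, and by reflection we may assume $\Omega(t_0)>0$. Choose $\theta_0$ with
$$h(\theta_0)=b(t_0),\qquad g:=2P(\theta_0)h'(\theta_0)>1/4 .$$
The aircraft at bearing $\theta_0$ is tangent at $t_0$. Follow it backward, using $s=\Theta(t_0)-\Theta(t)\ge0$ as the parameter. Its bearing is $\theta_0-s$, and $\alpha=O(s)$. By (4) and (15),
$$E=\frac{\alpha}{P(\theta_0)}+O(s^2),\qquad d=\frac{\alpha^2}{2P(\theta_0)}+O(s^3).$$
Since $b\ge h(\theta_0)$, equation (17) shows that the derivative of $d$ with respect to $s$ is at most
$$2\big(h(\theta_0-s)-h(\theta_0)\big)+|E| .$$
Integrating and multiplying by $P(\theta_0)$ gives
$$\frac{\alpha(s)^2}{2}\le\int_0^s|\alpha(\xi)|\,d\xi-\frac{gs^2}{2}+O(s^3).$$
The finite number $q=\limsup_{s\downarrow0}|\alpha(s)|/s$ thus satisfies $q^2\le q-g$. This is impossible, because $q-q^2\le1/4<g$. ∎

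**Proposition 4.5.** *If $1/8<\varepsilon<1$, there is no ring.*

*Proof.* Suppose that a ring exists. By Lemma 4.4, $b$ is not identically zero. After time reversal if necessary, $b(t_1)>0$ for some $t_1$. Fix $0<b_1<\min\{b_0,b(t_1)\}$. A first time after $t_1$ with $b=b_1$ would contradict Lemma 4.4. Hence
$$b(t)>b_1\qquad\text{for all }t\ge t_1. \tag{20}$$

Let $\Omega_*=\limsup_{t\to\infty}|\Omega(t)|$. After reflection if necessary, there are times $t_k\to\infty$ with $\Omega(t_k)\to\Omega_*$. For each $k$, take the aircraft whose bearing at $t_k$ is $\pi/2$, and shift $t_k$ to time zero. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly in position and heading. The limit is a flight in $\mathcal A$, defined on $\mathbb R$, with
$$\theta(0)=\pi/2,\qquad|\dot\theta(t)|\le\Omega_*=\dot\theta(0).$$
By (19) and (20), it also satisfies
$$\sin\alpha\le0\qquad\text{whenever }\dot\theta>0\text{ and }h(\theta)<b_1. \tag{21}$$

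We claim that $r\Omega_*\ge1-\varepsilon$ at all times. Suppose this fails at a time $t_2$. Then (3) gives
$$\dot r^2\ge(1-\varepsilon)^2-r(t_2)^2\Omega_*^2>0$$
whenever $r\le r(t_2)$. The flight would cross the inner boundary of $\mathcal A$ in one direction of time. This proves the claim, and also shows that $\Omega_*>0$.

At time zero, (2) gives $r(0)\Omega_*=\cos\alpha(0)-\varepsilon\le1-\varepsilon$. So $r$ attains its global minimum at zero.

For small negative $t$, however, $\dot\theta>0$ and $\theta$ is slightly below $\pi/2$. Thus $\cos\theta>0$ and $h(\theta)<b_1$. By (2) and (21), $\dot r>0$ at all such times. This contradicts the minimality of $r(0)$. ∎

We return to finite teams. A pattern is *$\gamma$-dense* if every angle lies within $\gamma$ of some $\theta_i^*$. For example, $n$ equally spaced angles are $(\pi/n)$-dense.

**Theorem 4.6.** *Let $1/8<\varepsilon<1$. For every annulus $\mathcal A$ and turn limit $\bar u$, there is $\gamma>0$ with the following property. For any $n$ and any $\gamma$-dense pattern, no $n$ flights stay in $\mathcal A$ with*
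$$\max_{i,j}|e_{ij}(t)|\le\gamma$$
*throughout a time interval of length $1/\gamma$. This remains true if each aircraft may add to $\dot p_i$ an arbitrary measurable velocity of magnitude at most $\gamma$.*

*Proof.* Otherwise there are counterexamples with $\gamma_k\to0$. Center their time intervals at zero. By the Arzelà–Ascoli theorem, the first aircraft converges along a subsequence. The limit is a flight in $\mathcal A$ defined on $\mathbb R$, and it satisfies (1) because the added velocities tend to zero. Call its bearing $\Theta(t)$.

Fix $\varphi$. In the $k$-th team, choose an aircraft $i_k$ such that $\theta^*_{i_k}-\theta_1^*$ is within $\gamma_k$ of $\varphi$. Along a further subsequence, which may depend on $\varphi$, these aircraft converge to a flight in $\mathcal A$ with bearing $\Theta(t)+\varphi$. The flights obtained for all $\varphi$ form a ring, contradicting Proposition 4.5. ∎

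*Proof of Theorem 3.1.* Let $\varepsilon\le1/8$, and take an annulus containing $\mathcal C_{r_0}$ with $r_0\ge2/\bar u$. The flights (9) with $\theta_i(0)=\theta_i^*$ hold any pattern exactly.

Let $\varepsilon>1/8$, and fix any annulus. By Theorem 4.6, a team of $n\ge\pi/\gamma$ aircraft that stays in it satisfies
$$\limsup_{t\to\infty}\max_{i,j}|e_{ij}(t)|\ge\gamma$$
for the equally spaced pattern. That pattern is not achievable. ∎

## V. CONSEQUENCES FOR FLIGHT

### A. Two aircraft on a common orbit

When the aircraft share a closed path, as they do in [1], two of them already reveal the threshold.

**Corollary 5.1.** *Let $p(t)$ be a periodic flight in $\mathcal A$. Suppose that a second aircraft flies $p(t+T_0)$ and that the angle between the two is a constant $z$.*

1. *If $z/2\pi$ is irrational, then $\varepsilon\le1/8$ and, up to reflection, the flight is given by (9) for some $r_0>0$.*
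2. *If $1/8<\varepsilon<1$, then $z$ belongs, modulo $2\pi$, to a finite set that depends only on $\varepsilon$, $\mathcal A$ and $\bar u$.*

*Proof.* Let $T$ be a period of $p$. The continuous function $\dot\theta$ is invariant under shifts by $T$ and by $T_0$. If $T_0/T$ were rational, a positive integer multiple of $z$ would vanish modulo $2\pi$. In part 1, $T_0/T$ is therefore irrational, so $\dot\theta$ is constant. It is nonzero because $z\neq0$.

The time shifts of $p$ then form a ring, and Proposition 4.5 gives $\varepsilon\le1/8$. After reflection if necessary, put $r_0=1/\dot\theta>0$. Enlarge $\mathcal A$ and $\bar u$ if needed so that (9) is a flight in $\mathcal A$. Lemma 4.1 with $\Delta=0$ identifies $p$ with that flight.

For part 2, the flights $p(t+kT_0)$, $0\le k<n$, hold the pattern $\{kz\}$ exactly. By Theorem 4.6, this pattern is not $\gamma$-dense for any $n$. So $z/2\pi$ is rational, with reduced denominator less than $\pi/\gamma$. ∎

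### B. Size of the effect

On a circle flown counterclockwise, $r\dot\theta=V(\theta+\pi/2)$. For $\varepsilon>0$ this function has a unique maximum, so no nonzero inter-vehicle angle can be constant. To first order in $\varepsilon$, an angle with mean $z$ oscillates with amplitude $2\varepsilon|\sin(z/2)|$. For opposite aircraft at $\varepsilon=1/8$, this is about $14^\circ$.

The oval removes this oscillation with a modest change of path. Evaluating (8) at the extrema of $\alpha_*$ gives $|\sin\alpha_*|\le2\varepsilon$, so
$$R(\theta)=1-\varepsilon\sin\theta+O(\varepsilon^2).$$
To first order, $\mathcal C_{r_0}$ is the circle displaced across the wind by $\varepsilon r_0$, toward the side flown with a tailwind.

For the aircraft of [1], whose airspeed is $13$ m/s, the threshold is a wind of $1.625$ m/s. The flight reported there took place in about $2$ m/s of wind. This is consistent with Theorem 4.6, since its pattern placed all three aircraft at the same bearing.

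## VI. CONCLUSIONS

For planar aircraft with constant airspeed and bounded turn rate, in a constant uniform wind slower than that airspeed, steering alone can hold all angular patterns in one annulus exactly when the wind ratio is at most $1/8$. Up to this ratio, the idea of controlling phases through the size of the orbit works without approximation once circles are replaced by the ovals (9). Above it, large evenly spread teams must accept angular errors, leave the annulus, or use another input such as the airspeed.

Two questions remain open. The constant $\gamma$ in Theorem 4.6 comes from compactness, and we have not estimated it. We have also not determined how much wind a fixed small team can tolerate when its members fly different paths.
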